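# Fast Robust PCA on Its Own Graphs: Exact Limiting Error and a Sharp Lower Bound on the Number of Neighbors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast Robust PCA on Graphs (FRPCAG) replaces the nuclear norm by smoothness on two nearest-neighbor graphs built from the corrupted data. Its guarantee assumes that the clean matrix is low-rank on these graphs. We determine how far that guarantee can be extended without the assumption. We consider large $p\times n$ matrices of fixed rank $r$, with bounded entries and singular values of order $\sqrt{np}$, under independent, bounded and symmetric corruptions. With normalized Laplacians and $o(n/p^{r/4})$ neighbors per sample, the relative Frobenius error stays bounded away from zero for every such matrix, provided the sample penalty is at least a fixed fraction of the feature penalty. For matrices with uniform random factors, growing neighborhoods above this threshold and its analogue for features suffice. For fixed penalties we find the exact limit of the solution. Apart from an explicit clipping term, its relative error is $0$, $1$ or $\sqrt3$, according to whether zero, one or two graphs are below threshold. In the last case at most one quarter of the signal energy is low-rank on the graphs. The unnormalized Laplacian makes the iteration count diverge, whereas a rescaling of the output removes the bias at no extra cost.

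## I. Introduction

Large data matrices are often modeled as a low-rank matrix $X^*\in\mathbb R^{p\times n}$ plus sparse errors. Robust PCA [4] separates the two exactly under incoherence assumptions, but its standard solvers compute a singular value decomposition at every step. Shahid, Perraudin, Kalofolias, Puy and Vandergheynst [1] proposed a cheaper model, FRPCAG. It joins each sample and each feature to $K=10$ nearest neighbors, and looks for a matrix that is smooth on both graphs.

Can graphs this sparse take the place of the nuclear norm? The analysis in [1] assumes that the rows and columns of $X^*$ lie in the low-frequency eigenspaces of the two Laplacians, and argues that clusterable data have this property. The graphs, however, are computed from the corrupted matrix. Noise perturbs squared distances between samples by about $\sqrt p$. Samples within distance $p^{1/4}$ of one another are therefore ranked largely by their noise, and the least corrupted ones are chosen again and again.

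### A. Focus of this work

We analyze the graph construction and the convex program together. We ask how many neighbors are needed for recovery in Frobenius norm, and what the program returns when there are fewer.

### B. FRPCAG and related work

Theorem 2 of [1] bounds the high-frequency part of the solution by ratios of Laplacian eigenvalues. The extensions to general filters [2] and to subsampled data [3] keep the hypothesis that $X^*$ is low-rank on the graphs.

Points that are neighbors of unusually many others are called *hubs*. For points with independent coordinates, the phenomenon goes back to Newman, Rinott and Tversky [5], [6]. It was developed by Radovanović et al. [7] and Angiulli [8]. The scale $p^{1/4}$ is familiar from distance-based clustering of mixtures [9], and El Karoui and Wu [10] warned that nearest neighbors are unreliable in high-dimensional noise. More recent work studies Laplacian spectra of noisy point clouds [11], [12] and corrects their affinities or distances [13], [14]. It is also well known that the null vector of a normalized Laplacian depends on the degrees [15].

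### C. Our contributions

All results use the data model of Section II and the graphs of Section III.

1. We prove that order $n/p^{r/4}$ neighbors per sample are necessary for *every* matrix of the model, unless the sample penalty is negligible against the feature penalty. This order is sharp for uniform random factors whenever it diverges (Corollary 9).
2. For fixed penalties we find the limit of the solution below the threshold and, for random factors, above it (Theorem 7). With both graphs below threshold, the leading singular values are doubled.
3. In that case at most one quarter of the energy of $X^*$ lies in the low-frequency space of [1] (Theorem 6). No choice of penalties then gives recovery (Theorem 8).
4. For clustered data and bounded $K$, every Laplacian on the sample graph that makes $X^*$ low-rank with a spectral gap is polynomially ill-conditioned. With unnormalized Laplacians and comparable penalties, the algorithm of [1] needs polynomially many iterations (Theorem 10).

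### D. Connections and differences with the state of the art

- The bounds of [1]–[3] are conditional on the graphs. Ours assume nothing about their eigenvectors. We know of no earlier lower bound or error formula for FRPCAG on graphs built from the corrupted data.
- The limit theorems of [5], [6], [8] describe neighbor counts for independent coordinates. We need a version for an arbitrary low-rank signal, with $n$, $p$ and $K$ growing together, and we prove it by Cramér's tilting method. Our main results concern the resulting estimator.

Table I collects the notation.

**Table I. Notation**

| Symbol | Meaning |
|---|---|
| $a_i,\ e_i,\ x_i$ | columns of $X^*$, $E$ and $X$ |
| $\lvert\cdot\rvert$ | Euclidean norm of a vector, entrywise modulus of a matrix |
| $\langle Y,Z\rangle,\ \lVert Y\rVert$ | $\frac1{np}\sum Y_{fi}Z_{fi}$ and its norm |
| $\lVert Y\rVert_1$ | $\frac1{np}\sum\lvert Y_{fi}\rvert$ |
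| $K_1,\ K_2$ | neighbors per sample and per feature |
| $\lambda_k,\ \omega_k$ | $k$-th smallest eigenvalues of $L_1$ and $L_2$ |
| $Q_k,\ P_k$ | first $k$ eigenvectors of $L_1$ and $L_2$ |

## II. Fast Robust PCA on Graphs

Let $L_1\in\mathbb R^{n\times n}$ and $L_2\in\mathbb R^{p\times p}$ be the Laplacians of the sample and feature graphs. After division by $np$, FRPCAG minimizes
$$
\Phi(U)=\|X-U\|_1+\mathcal E(U),\qquad \mathcal E(U)=\gamma_1\langle U,UL_1\rangle+\gamma_2\langle U,L_2U\rangle. \tag{1}
$$
We write $\Gamma=\gamma_1+\gamma_2$.

### A. Data model

We observe $X=X^*+E$ and assume the following throughout.

- $n,p\to\infty$, with $\log n=o(p)$ and $\log p=o(n)$.
- $X^*$ has fixed rank $r\ge1$, entries in $[-1,1]$, and $\sigma_r(X^*)\ge c_0\sqrt{np}$ for a fixed $c_0>0$.
- The entries of $E$ are independent copies of a fixed bounded symmetric variable $\xi$, with $\rho=\mathbb P(\xi\ne0)\in(0,1)$.

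Put
$$
\nu=\mathbb E\xi^2,\qquad \kappa=\operatorname{Var}(\xi^2)>0,\qquad S=\kappa+4\nu^2,\qquad \alpha=\kappa/S.
$$
If all corruptions have the same magnitude, then $\alpha=(1-\rho)/(1+3\rho)$.

We say that $X^*$ has *random factors* if $X^*_{fi}=g_f^\top h_i$, where all $g_f,h_i$ are uniform in the unit ball of $\mathbb R^r$ and independent of one another and of $E$. The nonzero singular values are then $(1+o(1))\sqrt{np}/(r+2)$, so the assumptions hold.

Statements about random quantities hold with probability tending to one, and $o(\cdot)$ is meant in probability. For matrices, $o(1)$ refers to $\|\cdot\|$ if they are $p\times n$, and to the Frobenius norm if they have $r$ columns. Constants $c,C>0$ do not depend on $n$ or $p$.

### B. Optimization solution

In [1], problem (1) is solved by FISTA [16] with step $1/\beta$, where $\beta=2\gamma_1\|L_1\|_{\rm op}+2\gamma_2\|L_2\|_{\rm op}$. Starting from $Y_1=U_0=X$, it obtains $U_j$ by a proximal gradient step at $Y_j$. It then sets $Y_{j+1}=U_j+\vartheta_j(U_j-U_{j-1})$ with $0\le\vartheta_j<1$. Elsewhere, $U$ denotes any minimizer of (1).

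## III. Graphs Construction

We describe the sample graph and drop the index 1. Everything applies to the feature graph after transposition.

Let $1\le K=o(n)$ and $R_{ij}=|x_i-x_j|^2$. Each sample sends an *arc* to each of its $K$ nearest other samples, with ties broken arbitrarily. Two samples share an *edge* if there is an arc in either direction. As in [1, Section III], the weights are Gaussian, with width $\bar\sigma$ equal to the mean edge length. Since a common factor does not change the normalized Laplacian, we scale them as
$$
W_{ij}=K^{-1}\exp(1-R_{ij}/\bar\sigma^2)\quad\text{on edges.}
$$
Set $d_i=\sum_jW_{ij}$, $D=\operatorname{diag}(d_i)$, $N=D^{-1/2}WD^{-1/2}$ and $L=I-N$. Recall that $\|N\|_{\rm op}\le1$.

We distinguish two types of graph, and attach a number $m$ to each.

- **Crowded ($m=2$).** For some $q\to\infty$, all but $o(n)$ of the clean columns have at least $qK$ other clean columns within distance $p^{1/4}$. We call $q$ a *crowding factor*.
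- **Resolved ($m=1$).** $X^*$ has random factors and $K/\max(1,n/p^{r/4})\to\infty$.

The clean columns lie in an $r$-dimensional ball of radius $\sqrt p$. This ball splits into $Cp^{r/4}$ cells of diameter at most $p^{1/4}$. The cells with at most $qK+1$ columns contain $O(qKp^{r/4})$ columns in total. Hence **the graph is crowded for every $X^*$ whenever $K=o(n/p^{r/4})$.** If $X^*$ has boundedly many distinct columns, the same count shows that the graph is crowded for every $K=o(n)$, with any diverging $q=o(n/K)$.

### A. Edges join similar samples

**Lemma 1.** *We have*
$$
\max_{i\ne j}\big|R_{ij}-|a_i-a_j|^2-2\nu p\big|\le C\sqrt{p\log n}. \tag{2}
$$
*Every edge satisfies $c/K\le W_{ij}\le3/K$, and*
$$
\sum_{\rm edges}|W_{ij}-1/K|=o(n),\qquad \sum_{\rm edges}W_{ij}|a_i-a_j|^2=o(np). \tag{3}
$$

*Proof.* Hoeffding's inequality and a union bound give (2).

Fix $\varepsilon>0$, and split the ball into boundedly many cells of diameter at most $\varepsilon\sqrt p$. All but $O(K)=o(n)$ columns share their cell with at least $K$ others. By (2), every arc from such a column has $|a_i-a_j|^2\le\varepsilon^2p+o(p)$. As $\varepsilon$ is arbitrary, the mean of $|a_i-a_j|^2$ over the edges is $o(p)$.

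All the ratios $R_{ij}/p$ lie between $2\nu-o(1)$ and $C$, and their mean over the edges tends to $2\nu$. So $\bar\sigma^2/p\to2\nu$, and the remaining claims follow. ∎

### B. A crowded graph is dominated by hubs

We first show that an unusually close sample has unusually little noise.

**Lemma 2.** *Let $y\in\mathbb R^p$ be deterministic, with uniformly bounded entries and $|y|^2=(\nu+o(1))p$. For a column $e$ of $E$, put $R=|y-e|^2$ and $Z=|e|^2-\nu p$. Let $t=\mathbb ER-s\sqrt p$, where $s\to\infty$ and $s=o(\sqrt p)$. For each fixed $\varepsilon\in(0,1)$ there is $c>0$ such that, eventually,*
$$
\mathbb P(R<t)\ge\exp\big(-(1+o(1))s^2/(2S)\big), \tag{4}
$$
$$
\mathbb P\big(R\le t,\ Z\ge-(1-\varepsilon)\alpha s\sqrt p\big)\le\exp(-cs^2)\,\mathbb P(R<t). \tag{5}
$$

*Proof.* Let $\mathbb P_\theta$ have density proportional to $\exp(-\theta R)$ with respect to $\mathbb P$. The coordinates of $e$ remain independent under $\mathbb P_\theta$.

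By symmetry, $(y_f-\xi)^2$ has variance $\kappa+4\nu y_f^2$, and its covariance with $\xi^2$ is $\kappa$. Tilting changes these numbers by $O(\theta)$. Thus, for $\theta=o(1)$,
$$
-\tfrac{d}{d\theta}\mathbb E_\theta R=\operatorname{Var}_\theta R=(S+o(1))p,\qquad
-\tfrac{d}{d\theta}\mathbb E_\theta Z=\operatorname{Cov}_\theta(R,Z)=(\kappa+o(1))p.
$$
Choose $\theta$ with $\mathbb E_\theta R=t-2\sqrt{Sp}$. Then $\theta\sim s/(S\sqrt p)$ and $\mathbb E_\theta Z\sim-\alpha s\sqrt p$. We have $d\mathbb P/d\mathbb P_\theta=\Lambda\exp(\theta(R-t))$, where
$$
\log\Lambda=\log\mathbb E\exp(-\theta(R-t))=-\theta s\sqrt p+(S+o(1))p\theta^2/2\sim-s^2/(2S).
$$

Chebyshev's inequality gives $\mathbb P_\theta(t-4\sqrt{Sp}<R<t)\ge1/2$. Hence $\mathbb P(R<t)\ge\Lambda\exp(-Cs)$, which proves (4).

The left side of (5) is at most $\Lambda\,\mathbb P_\theta(Z\ge-(1-\varepsilon)\alpha s\sqrt p)$. By Hoeffding's inequality this is at most $\Lambda\exp(-2cs^2)$, and (5) follows. ∎

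Since the lemma allows arbitrary sequences $(y,s)$, it holds uniformly over the ranges used below.

**Lemma 3.** *If the graph is crowded with factor $q$, there is a set $H$ of at most $nq^{-\alpha+o(1)}$ samples that receives all but $o(nK)$ arcs.*

*Proof.* Fix $\varepsilon\in(0,1)$ and put
$$
s_0=(1-\varepsilon)\sqrt{2S\log q},\qquad H=\{j:|e_j|^2-\nu p<-(1-\varepsilon)\alpha s_0\sqrt p\}.
$$
Since $q\le n$, we have $s_0=o(\sqrt p)$. Bernstein's inequality and the identity $\alpha^2S/\kappa=\alpha$ give $\mathbb P(j\in H)\le q^{-(1-\varepsilon)^4\alpha+o(1)}$. By Markov's inequality, $|H|/n$ obeys a bound of the same form.

Fix a sample $i$ with at least $qK$ other clean columns within distance $p^{1/4}$ of $a_i$, and call these columns *close*. Let $\Pi$ be the projector onto the column space of $X^*$. Since $\mathbb E|\Pi e_i|^2=\nu r$, with probability $1-o(1)$ we have
$$
|\Pi e_i|\le p^{1/4},\qquad \big||e_i|^2-\nu p\big|\le p^{3/4}.
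$$
Condition on such an $e_i$.

Let $J=\{j\ne i:|a_j-a_i|^2\le C'\sqrt{p\log n}\}$. For large $C'$, all arcs from $i$ end in $J$ whenever (2) holds. The variables $R_{ij}$, $j\in J$, are conditionally independent, and Lemma 2 applies to them with $y=x_i-a_j$. Their means are
$$
\mu_j=\mu+|\Pi e_i+a_i-a_j|^2,\qquad \mu=|(I-\Pi)e_i|^2+\nu p.
$$
So $0\le\mu_j-\mu\le C\sqrt{p\log n}$ on $J$, and $\mu_j-\mu\le4\sqrt p$ for close $j$.

Let $\Psi(t)=\sum_{j\in J}\mathbb P(R_{ij}\le t)$. Applying (4) to the close columns gives
$$
\Psi(\mu-s_0\sqrt p)\ge Kq^{1-(1-\varepsilon)^2-o(1)}\ge s_0K.
$$
Let $\tau$ be the least $t$ with $\Psi(t)\ge s_0K$. Then $\tau\le\mu-s_0\sqrt p$. Since $\Psi(\tau)\ge1$, Hoeffding's inequality gives $\tau\ge\mu-C\sqrt{p\log n}$. Therefore $s_j=(\mu_j-\tau)/\sqrt p$ lies between $s_0$ and $C\sqrt{\log n}$ for all $j\in J$.

The number of $j\in J$ with $R_{ij}\le\tau$ has mean at least $s_0K$ and variance at most its mean. With probability $1-o(1)$ it is at least $K$, and then every arc from $i$ has $R_{ij}\le\tau$. On the other hand, (5) and the minimality of $\tau$ give
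$$
\sum_{j\in J}\mathbb P(R_{ij}\le\tau,\ j\notin H)\le\exp(-cs_0^2)\sum_{j\in J}\mathbb P(R_{ij}<\tau)\le\exp(-cs_0^2)\,s_0K=o(K).
$$

The exceptional events have probability $o(1)$ and affect at most $K$ arcs from $i$. So the expected number of arcs from $i$ that miss $H$ is $o(K)$, uniformly in $i$. Sum over $i$, apply Markov's inequality, and let $\varepsilon\to0$ sufficiently slowly. ∎

### C. A resolved graph is almost regular

**Lemma 4.** *A resolved graph has $(\frac12+o(1))nK$ edges.*

*Proof.* Put $\eta=(K/n)^{1/r}$, so that $\eta\to0$ and $p\eta^4\to\infty$. Condition on the $g_f$. By the law of large numbers we may assume that $|a_i-a_j|^2=(1+o(1))p|h_i-h_j|^2/(r+2)$ uniformly.

Let $\mathcal O_i$ be the set of samples chosen by $i$, and put
$$
\mathcal B_i=\{j\ne i:|h_j-h_i|\le\eta\},\qquad \mathcal C_i=\{j\ne i:R_{ij}\le2\nu p+p\eta^2/(r+2)\}.
$$
Given $h_j-h_i=\eta z$, Hoeffding's inequality shows that $\mathbb P(j\in\mathcal B_i\triangle\mathcal C_i)$ tends to zero if $|z|\ne1$. It is at most $\exp(-cp\eta^4|z|^4)$ if $|z|\ge2$. The density of $z$ is at most $CK/n$, so dominated convergence gives $\mathbb E|\mathcal B_i\triangle\mathcal C_i|=o(K)$.

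If $|h_i|\le1-\eta$, then $|\mathcal B_i|$ is binomial with parameters $n-1$ and $K/n$. As $K\to\infty$, it follows that $\mathbb E(K-|\mathcal B_i|)_+=o(K)$. One of the sets $\mathcal O_i,\mathcal C_i$ contains the other, so
$$
|\mathcal O_i\setminus\mathcal B_i|\le|\mathcal B_i\triangle\mathcal C_i|+(K-|\mathcal B_i|)_+ .
$$

The relation $j\in\mathcal B_i$ is symmetric. The number of edges is therefore at most $\frac12\sum_i|\mathcal B_i|+\sum_i|\mathcal O_i\setminus\mathcal B_i|$, whose mean is at most $(\frac12+o(1))nK$. It is always at least $nK/2$, and Markov's inequality applied to the excess finishes the proof. ∎

## IV. Is a Low-Rank Matrix Low-Rank on Its Graphs?

Following [1], a matrix is *$(k_1,k_2)$-low-rank on the graphs* if it is fixed by the orthogonal projection
$$
\mathcal P(Y)=P_{k_2}P_{k_2}^\top\,Y\,Q_{k_1}Q_{k_1}^\top .
$$

### A. The hubs carry a second copy of the signal

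Suppose that the sample graph is crowded or resolved. In the resolved case put $H=\emptyset$. Every vertex has at least $K$ edges, and any further edge comes from an incoming arc. Lemmas 1, 3 and 4 thus give $\sum_{i\notin H}|d_i-1|=o(n)$. Hence there is a set $T$ of $n-o(n)$ vertices, disjoint from $H$, on which $d_i=1+o(1)$ uniformly.

In the resolved case, $\sum_{i\notin T}d_i=o(n)$. In the crowded case the graph is almost bipartite:
$$
\text{the edges inside }T\text{ and the edges inside }T^c\text{ have total weight }o(n). \tag{6}
$$
Indeed, edges of the first kind come from arcs that miss $H$, and there are at most $K|T^c|$ edges of the second kind.

Write $X^*=F\Sigma V^\top$, where $F^\top F=pI_r$, $V^\top V=nI_r$, and $\Sigma$ is diagonal with entries in $[c_0,1]$. Split
$$
D^{1/2}V/\sqrt n=V_0+V_1,
$$
where $V_0$ is supported on the rows in $T$ and $V_1$ on the other rows. The following facts will be used repeatedly.

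**Lemma 5.** *A crowded or resolved graph has these properties.*

(a) *$\min_id_i\ge c$, $\sum_id_i=O(n)$ and $\operatorname{tr}N^2=o(n)$.*

(b) *Uniformly over $z\in[-1,1]^n$,*
$$
\sum_id_iz_i^2\le C\sum_iz_i^2+C\sum_{\rm edges}W_{ij}(z_i-z_j)^2+o(n).
$$

(c) *If $\psi$ is a fixed bounded function with $\mathbb E\psi(\xi)=0$, applied entrywise, then $\psi(E)N=o(1)$.*

(d) *$V_0=V/\sqrt n+o(1)$ and $L(V_0+V_1)=o(1)$. In the resolved case $V_1=o(1)$. In the crowded case*
$$
NV_0=V_1+o(1),\qquad NV_1=V_0+o(1),\qquad V_1^\top V_1=I_r+o(1). \tag{7}
$$

*Proof.* (a) The degree bounds follow from Lemma 1. We have $\operatorname{tr}N^2=\sum_{i,j}(W_{ij}/d_i)(W_{ij}/d_j)$. In the resolved case this is at most $Cn/K=o(n)$. In the crowded case, the terms with an index outside $T$ sum to at most $2|T^c|$, and the others sum to $o(n)$ by (6).

(b) The resolved case follows from $\sum_{i\notin T}d_i=o(n)$. In the crowded case, use $z_j^2\le2z_i^2+2(z_i-z_j)^2$ on every edge with $i\in T$ and $j\notin T$. The edges inside $T^c$ are controlled by (6).

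(c) By Hoeffding's inequality, $|\psi(e_i)^\top\psi(e_j)|\le C\sqrt{p\log n}$ simultaneously for all $i\ne j$. This event does not involve the graph. Since $N^2$ has nonnegative entries and $\mathbf 1^\top N^2\mathbf 1\le n$,
$$
\|\psi(E)N\|_F^2\le Cp\operatorname{tr}N^2+Cn\sqrt{p\log n}=o(np).
$$

(d) The rows $v_i$ of $V$ satisfy $a_i=F\Sigma v_i$. So $|v_i|\le1/c_0$ and $|v_i-v_j|\le|a_i-a_j|/(c_0\sqrt p)$. The first bound gives the claim about $V_0$, and also $V_1=o(1)$ in the resolved case. The second bound and (3) give
$$
\operatorname{tr}\big[(V_0+V_1)^\top L(V_0+V_1)\big]=\frac1n\sum_{\rm edges}W_{ij}|v_i-v_j|^2=o(1).
$$
As $L^2\preceq2L$, we obtain $L(V_0+V_1)=o(1)$.

In the crowded case let $\zeta_i=1$ on $T$ and $\zeta_i=-1$ elsewhere. By (3) and (6),
$$
\operatorname{tr}\big[(V_0-V_1)^\top(I+N)(V_0-V_1)\big]=\frac1n\sum_{\rm edges}W_{ij}|\zeta_iv_i+\zeta_jv_j|^2=o(1).
$$
Thus $N(V_0\pm V_1)=\pm(V_0\pm V_1)+o(1)$, which gives the first two relations in (7). Finally, $V_1^\top V_1=V_1^\top NV_0+o(1)=V_0^\top V_0+o(1)$. ∎

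### B. Theoretical analysis

Suppose that each graph is crowded or resolved, with numbers $m_1,m_2\in\{1,2\}$. Define $F_0,F_1$ from the feature graph as we defined $V_0,V_1$, and put
$$
B=D_2^{1/2}X^*D_1^{1/2}=\sum_{s,t\in\{0,1\}}B_{st},\qquad B_{st}=\sqrt{np}\,F_s\Sigma V_t^\top .
$$
The four blocks have disjoint supports, and $B_{00}=X^*+o(1)$. By Lemma 5(d), exactly $m_1m_2$ of them have norm $\|X^*\|+o(1)$, and the rest are $o(1)$. The blocks other than $B_{00}$ are supported on $o(np)$ entries. Consequently,
$$
\|B\|^2=m_1m_2\|X^*\|^2+o(1),\qquad \|B-X^*\|^2=(m_1m_2-1)\|X^*\|^2+o(1), \tag{8}
$$
$$
\|B-X^*\|_1=o(1),\qquad BL_1=o(1),\qquad L_2B=o(1). \tag{9}
$$

**Theorem 6.** *Let each graph be crowded or resolved. Fix $\varepsilon>0$, and let $k_1,k_2$ satisfy $\lambda_{k_1},\omega_{k_2}\le2-\varepsilon$. Then*
$$
\|\mathcal P(X^*)\|^2\le\frac{\|X^*\|^2}{m_1m_2}+o(1).
$$
*Equality holds if, in addition, $\lambda_{k_1+1},\omega_{k_2+1}\ge\varepsilon$.*

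*Proof.* If the sample graph is crowded, (7) gives $(2I-L_1)(V_0-V_1)=o(1)$. Hence $Q_{k_1}^\top(V_0-V_1)=o(1)$. For either type of graph, it follows that
$$
Q_{k_1}^\top V/\sqrt n=Q_{k_1}^\top(V_0+V_1)/m_1+o(1).
$$
The same holds for the features, so $\mathcal P(X^*)=\mathcal P(B)/(m_1m_2)+o(1)$. The bound now follows from (8). Under the additional hypothesis, (9) gives $\mathcal P(B)=B+o(1)$. ∎

### C. Remarks on the theoretical analysis

By Lemma 5(a), all but a vanishing fraction of the eigenvalues of each Laplacian tend to $1$. Theorem 6 therefore covers all $k_1\le0.99n$ and $k_2\le0.99p$. If both graphs are crowded, even these bandwidths capture at most a quarter of the energy. The rest lies at eigenvalue $2-o(1)$ of at least one graph.

This applies, with $K_1=K_2=10$, to matrices with boundedly many distinct rows and columns. The hypothesis of [1, Theorem 2] thus fails for perfectly clustered data at every fixed corruption rate $\rho\in(0,1)$.

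## V. Working of FRPCAG

### A. The exact limit of the solution

Let $E_\Gamma$ be the matrix $E$ with its entries clipped to $[-1/(2\Gamma),1/(2\Gamma)]$.

**Theorem 7.** *Let each graph be crowded or resolved, and fix $\gamma_1,\gamma_2>0$. Every minimizer of (1) satisfies*
$$
U=D_2^{1/2}X^*D_1^{1/2}+E_\Gamma+o(1). \tag{10}
$$
*In particular,*
$$
\|U-X^*\|^2=(m_1m_2-1)\|X^*\|^2+\mathbb E\min\{\xi^2,1/(4\Gamma^2)\}+o(1), \tag{11}
$$
*and $\sigma_j(U)/\sigma_j(X^*)\to\sqrt{m_1m_2}$ for $1\le j\le r$.*

*Proof.* Put $U^\circ=B+E_\Gamma$ and $\Delta=U-U^\circ$. Let $\chi$ be the indicator matrix of the uncorrupted entries. Primes denote weights and degrees in the feature graph.

*Step 1: $U^\circ$ is almost stationary.* The entries of $E_\Gamma$ are centered. By (9) and Lemma 5(c),
$$
2\gamma_1U^\circ L_1+2\gamma_2L_2U^\circ=2\Gamma E_\Gamma+o(1).
$$
Entry by entry, $2\Gamma E_\Gamma$ is a subgradient of the absolute value at $E-E_\Gamma$. Both matrices vanish at uncorrupted entries. Hence
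$$
\|E-E_\Gamma-\Delta\|_1\ge\|E-E_\Gamma\|_1-\langle2\Gamma E_\Gamma,\Delta\rangle+\langle\chi,|\Delta|\rangle.
$$
We also have $X-U^\circ=(E-E_\Gamma)+(X^*-B)$ and $\|X^*-B\|_1=o(1)$. Expanding $\Phi(U)\le\Phi(U^\circ)$ therefore gives
$$
\mathcal E(\Delta)+\langle\chi,|\Delta|\rangle\le o(1)(1+\|\Delta\|). \tag{12}
$$

*Step 2: a maximum principle.* In the variables $w=D_2^{-1/2}UD_1^{-1/2}$,
$$
np\,\mathcal E(U)=\gamma_1\sum_fd'_f\sum_{\text{edges }ij}W_{ij}(w_{fi}-w_{fj})^2+\gamma_2\sum_id_i\sum_{\text{edges }fg}W'_{fg}(w_{fi}-w_{gi})^2. \tag{13}
$$
Clip $w$ at the level $\max_{f,i}|X_{fi}|/\sqrt{d'_fd_i}$, which is at most $C$. This does not increase (13), and it strictly decreases the loss if any entry changes. So $w$ has bounded entries, and so does $z=D_2^{-1/2}\Delta D_1^{-1/2}$. By Lemma 5(a), $\|\Delta\|=O(1)$. Both terms on the left of (12) are thus $o(1)$.

*Step 3: $\Delta$ is small in $\ell_1$.* Formula (13) shows that $\mathcal E(|\Delta|)\le\mathcal E(\Delta)$, so $|\Delta|L_1=o(1)$. Let $\Xi$ be $\chi$ with $1-\rho$ subtracted from each entry. Lemma 5(c) gives
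$$
\langle\Xi,|\Delta|\rangle=\langle\Xi N_1,|\Delta|\rangle+\langle\Xi,|\Delta|L_1\rangle=o(1).
$$
Hence $(1-\rho)\|\Delta\|_1=\langle\chi-\Xi,|\Delta|\rangle=o(1)$. Since $z$ is bounded and the degrees are bounded below, $\sum_{f,i}z_{fi}^2=o(np)$.

*Step 4: passing to the hubs.* Apply Lemma 5(b) to every row of $z$ and sum. The edge terms total $o(np)$, by (13) applied to $\Delta$ and the bound $d'_f\ge c$. This gives $\sum_{f,i}d_iz_{fi}^2=o(np)$.

Now apply Lemma 5(b) on the feature graph to column $i$ of $z$, multiply by $d_i$, and sum over $i$. We obtain $\sum_{f,i}d'_fd_iz_{fi}^2=o(np)$, which is (10).

Equation (11) follows from (8) and the law of large numbers, because $\langle B-X^*,E_\Gamma\rangle=o(1)$ by (9).

Finally, $(V_0+V_1)^\top(V_0+V_1)=m_1I_r+o(1)$, and likewise for $F_0+F_1$. So $\sigma_j(B)/\sigma_j(X^*)\to\sqrt{m_1m_2}$. A matrix with independent, centered and uniformly bounded entries has operator norm $O(\sqrt n+\sqrt p)$ [17, Theorem 4.4.5]. Thus $\|U-B\|_{\rm op}=o(\sqrt{np})$, and Weyl's inequality completes the proof. ∎

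### B. Tuning the penalties does not help

In the next result the penalties may depend on $n$, $p$, $X^*$ and $E$. Note that the unprocessed data have error $\|X-X^*\|=\sqrt\nu+o(1)$.

**Theorem 8.**

(a) *If both graphs are crowded, then uniformly over $\gamma_1,\gamma_2\ge0$,*
$$
\|U-X^*\|\ge\min\{\sqrt\nu,\ \|X^*\|/\sqrt2\}-o(1).
$$

(b) *Let the sample graph be crowded, and fix $b\ge0$. Uniformly over all symmetric $L_2$ with spectrum in $[0,2]$ and all nonnegative penalties with $\gamma_2\le b\gamma_1$,*
$$
\|U-X^*\|\ge\min\Big\{\sqrt\nu,\ \frac{\|X^*\|}{\sqrt{1+(1+2b)^2}}\Big\}-o(1).
$$

*Proof.* We may assume $\|U\|\le2$, since otherwise the error exceeds $1\ge\|X^*\|$. By optimality,
$$
G=2\gamma_1UL_1+2\gamma_2L_2U
$$
has entries in $[-1,1]$, and they have modulus one wherever $U\ne X$.

Fix $\varepsilon>0$. If $\Gamma\le\varepsilon$, then $\|G\|\le8\varepsilon$. So $U=X$ outside a fraction $64\varepsilon^2$ of the entries, and $\|U-X^*\|^2\ge\nu-C\varepsilon^2-o(1)$. As $\varepsilon$ is arbitrary, it suffices to prove the second bound in each minimum when $\Gamma>\varepsilon$.

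(a) Put $a=\gamma_1/\Gamma$ and $u_{st}=\langle U,B_{st}\rangle/\|X^*\|^2$. For $(s,t)\ne(0,0)$ we have $|\langle G,B_{st}\rangle|\le\|B_{st}\|_1=o(1)$. By (7), the following equations therefore hold up to $o(1)$:
$$
u_{01}=au_{00}+(1-a)u_{11},\qquad u_{10}=au_{11}+(1-a)u_{00},\qquad u_{11}=au_{10}+(1-a)u_{01}.
$$
In an exact solution, all four numbers are equal if $0<a<1$. If $a=1$ then $u_{01}=u_{00}$, and if $a=0$ then $u_{10}=u_{00}$. In every case,
$$
(1-u_{00})^2+u_{01}^2+u_{10}^2+u_{11}^2\ge(1-u_{00})^2+u_{00}^2\ge\tfrac12 .
$$
The pair $(a,u)$ ranges over a compact set, so the left side is at least $\frac12-o(1)$ for approximate solutions. By Bessel's inequality for the four blocks, it is at most $\|U-X^*\|^2/\|X^*\|^2+o(1)$.

(b) Put $M_t=UV_t/\sqrt{np}$. Since $V_1$ is supported on $o(n)$ rows, $GV_1/\sqrt{np}=o(1)$. Using (7) and $\gamma_1\ge\varepsilon/(1+b)$, we obtain
$$
M_0=\big(I+(\gamma_2/\gamma_1)L_2\big)M_1+o(1).
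$$
Hence $\|M_0\|_F\le(1+2b)\|M_1\|_F+o(1)$. The $2r$ columns of $V_0$ and $V_1$ are orthonormal up to $o(1)$, so
$$
\|U-X^*\|^2\ge(\|X^*\|-\|M_0\|_F)^2+\|M_1\|_F^2-o(1)\ge\frac{\|X^*\|^2}{1+(1+2b)^2}-o(1).\qquad ∎
$$

### C. Remarks on the limit

**Lower rank is harder.** Let $n=p$ and $K_1=K_2=K$, with $K\to\infty$ and $K=n^{o(1)}$. For every matrix of the model with rank at most $3$, both graphs are crowded. For any fixed positive penalties, the relative error is then at least $\sqrt3-o(1)$, which is worse than returning zero. The same holds for $K=10$. For random factors of rank at least $4$, both graphs are resolved, and the error is at most $\sqrt\rho/(2\Gamma)+o(1)$.

**Singular values can grow.** FRPCAG is described in [1, Section V] as a penalization of singular values. With two crowded graphs it doubles the leading $r$ of them.

**The bias can be removed.** Since the degrees are bounded below and almost all tend to one, (10) gives
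$$
D_2^{-1/2}UD_1^{-1/2}=X^*+E_\Gamma+o(1).
$$
With the weights scaled as in Section III, this rescaled output has error at most $\sqrt\rho/(2\Gamma)+o(1)$ in every case of Theorem 7. For matrices with boundedly many distinct rows and columns, even $K_1=K_2=1$ suffices.

## VI. Computational Complexity

### A. Size of the graphs

**Corollary 9.**

(a) *Suppose that $\|U-X^*\|\to0$ for some normalized feature Laplacian and some penalties with $\gamma_2\le b\gamma_1$, where $b$ is fixed. Then $K_1=\Omega(n/p^{r/4})$. If $X^*$ has boundedly many distinct columns, no $K_1=o(n)$ gives such convergence.*

(b) *Let $X^*$ have random factors, and suppose that*
$$
\max(1,n/p^{r/4})\ll K_1\ll n,\qquad \max(1,p/n^{r/4})\ll K_2\ll p.
$$
*Then $\|U-X^*\|\to0$ if $\gamma_1=\gamma_2\to\infty$ sufficiently slowly.*

*Proof.* If (a) failed, the sample graph would be crowded along a subsequence, contradicting Theorem 8(b). Part (b) follows from (11) with $m_1=m_2=1$ and a diagonal argument. ∎

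The sparse product $UL_1$ takes one operation per edge and feature, up to a constant. Under the conditions of (a), each iteration therefore costs $\Omega(n^2p^{1-r/4})$, compared with $O(np)$ for bounded $K$. For perfectly clustered samples, no nearest-neighbor graph with $o(n^2)$ edges suffices.

### B. Other Laplacians

The choice of normalization is left open in [1]. Changing it, or reweighting the edges, has a different cost. Part (a) below is in the spirit of vertex-expansion bounds for fastest mixing chains [18].

**Theorem 10.** *Let the sample graph be crowded with factor $q$.*

(a) *Let $K_1$ be bounded and $k=o(n)$. Let $L_1$ be any positive semidefinite matrix whose off-diagonal entries vanish outside the edges. Suppose that $\lambda_{k+1}>0$ and $\lambda_k\le\lambda_{k+1}/2$, and put $\delta=\|X^*-X^*Q_kQ_k^\top\|$. Then*
$$
\frac{\|L_1\|_{\rm op}}{\lambda_{k+1}}\ge\frac{c}{\delta^2+q^{-\alpha+o(1)}}.
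$$

(b) *Use the unnormalized Laplacian $D-W$ for both graphs, with $\gamma_1>0$ and $\gamma_2\le b\gamma_1$ for a fixed $b$. Then the FISTA iterates of Section II-B satisfy*
$$
\|U_j-X\|\le j\,q^{-\alpha/2+o(1)}\qquad\text{for all }j.
$$

*Proof.* (a) Only $o(n)$ arcs miss $H$. Remove their endpoints, together with $H$. The remaining $n-o(n)$ vertices have all their neighbors in $H$, so the corresponding principal submatrix of $L_1$ is diagonal. By interlacing, at most $k$ of its diagonal entries are below $\lambda_{k+1}$. Remove these vertices as well, and call the remaining set $T'$.

Let $Y$ and $Y_H$ retain the columns of $X^*$ in $T'$ and $H$, respectively, with zeros elsewhere. Write $[Z]=\langle Z,ZL_1\rangle^{1/2}$. Since $YL_1$ is supported on the columns in $T'\cup H$, we have $[Y]^2=\langle YL_1,X^*-Y_H\rangle$. The Cauchy–Schwarz inequality gives $[Y]\le[X^*]+[Y_H]$. Therefore
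$$
\sqrt{\lambda_{k+1}}\,(\|X^*\|-o(1))\le\sqrt{\lambda_k}\,\|X^*\|+\|L_1\|_{\rm op}^{1/2}\big(\delta+\sqrt{|H|/n}\big).
$$
The claim follows from $\|X^*\|\ge c_0$ and Lemma 3.

(b) The degrees in $H$ sum to at least $cn$. Hence $\beta\ge2\gamma_1\max_id_i\ge\gamma_1q^{\alpha-o(1)}$. The entries of $X$ and the average degrees of both graphs are bounded, so $\Phi(X)\le C\gamma_1$.

The proximal gradient inequality [16, Lemma 2.3] states that
$$
\Phi(U_j)+\tfrac\beta2\|U_j-Z\|^2\le\Phi(Z)+\tfrac\beta2\|Y_j-Z\|^2\qquad\text{for every }Z.
$$
Take $Z=U_{j-1}$. Since $0\le\vartheta_j<1$, induction gives $\Phi(U_j)+\frac\beta2\|U_j-U_{j-1}\|^2\le\Phi(X)$. Every step thus has length at most $\sqrt{2\Phi(X)/\beta}\le q^{-\alpha/2+o(1)}$. ∎

For boundedly many distinct columns and $K_1=10$, we may take $q=n/\log n$. By (a), any Laplacian on these edges that has such a gap and satisfies the low-rank hypothesis of [1] has $\|L_1\|_{\rm op}/\lambda_{k+1}\ge n^{\alpha-o(1)}$. With the penalty $\gamma_1=\gamma/\lambda_{k+1}$ prescribed there, $\beta$ is at least $2\gamma$ times this ratio.

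By (b), the unnormalized algorithm needs $n^{\alpha/2-o(1)}$ iterations to reduce the error by a constant factor. For corruptions of a single magnitude the exponent is $(1-\rho)/(2+6\rho)$, which approaches $1/2$ as the corruptions become rarer.

## VII. Conclusion

In the model studied here, FRPCAG with comparable penalties needs order $n/p^{r/4}$ neighbors per sample. Whenever this order diverges, random factors show that it is sharp. Below the threshold the graph is almost bipartite, and the normalized penalty writes an extra copy of the signal onto the hubs. Two such graphs produce three extra copies, which accounts for the constants $1/4$, $2$ and $\sqrt3$. Rescaling the output by the degrees removes these copies.

The lower bounds concern Frobenius error, and the excess error lies in a vanishing fraction of the rows and columns. They do not contradict the clustering scores reported in [1]. Those experiments also standardize the features and sometimes use approximate neighbors, and we have analyzed neither step. The exact error when $K_1$ is comparable to $n/p^{r/4}$ remains open.
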